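# Heavy-Ball Momentum Beyond the Kernel Regime: Exact Implicit Bias for Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

As the initialization scale $\kappa$ of a diagonal linear network grows, the implicit bias of gradient flow moves from the $\ell_1$-norm to the $\ell_2$-norm and stops there. Heavy-Ball (HB) momentum is usually described as reducing $\kappa$. This paper asks whether it can instead carry the network past the $\ell_2$ end of this family, and shows that it can. For sparse regression with proportionally many samples and features, we compute the limit point of the discrete HB method when $\kappa$ is large and the momentum factor satisfies $1-\mu\asymp\kappa^{-2}$. The formula is explicit, does not refer to the trajectory, and holds throughout the range of step sizes for which the limit point is strictly linearly stable. As the momentum increases, the true coefficients first become smaller than in the minimum $\ell_2$-norm interpolator, then vanish, and then take the wrong sign. If there are fewer than one sample per nine features and the true coefficients have equal magnitudes, a still larger momentum recovers the target with vanishing error from arbitrarily large initializations.

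## 1 Introduction

Continuous time models have been the main tool for understanding which solution the HB method selects. Lyu et al. (2025) constructed such models to every order of the step size and applied them to the diagonal linear network $\mathbf w=\mathbf w_+\odot\mathbf w_+-\mathbf w_-\odot\mathbf w_-$. When $\mathbf w_{\pm;j}(0)=\sqrt{\kappa_j}$, gradient flow (GF) selects the interpolator that minimizes

$$\Lambda^{\rm GF}(\mathbf w;\kappa)=\frac14\sum_j\Big[\mathbf w_j\operatorname{arcsinh}\frac{\mathbf w_j}{2\kappa_j}-\sqrt{\mathbf w_j^2+4\kappa_j^2}+2\kappa_j\Big] \tag{1}$$

(Woodworth et al., 2020). For a uniform scale $\kappa$, this potential behaves like the $\ell_1$-norm as $\kappa\to0$ and like the squared $\ell_2$-norm as $\kappa\to\infty$, the kernel regime.

Lyu et al. showed that their HB Flow replaces $\kappa_j$ by the final value of $\kappa_j(t)=\mathbf w_{+;j}(t)\mathbf w_{-;j}(t)$ and adds a linear term. They singled out large initialization as a case where $\kappa_j(\infty)<\kappa_j(0)$, and read this as a preference for sparser solutions.

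Both corrections are integrals along an unknown trajectory, so this description does not determine the solution. It also leaves a basic question open: *when momentum moves a network out of the kernel regime, in which direction does it go?* We answer this question for the discrete algorithm, in a regime where the effect of momentum is of order one.

**Contributions.** Let $\delta<1$ be the ratio of samples to features, and let $\mathbf w^*$ be a sparse target.

1. We prove that HB converges, and we compute its limit point (Theorem 2.1). Each true coefficient is multiplied by $\mathcal T(1-b_j)$, where $\mathcal T$ is an elementary function and $b_j$ is an explicit multiple of $(\mathbf w_j^*)^2/(\kappa^2(1-\mu))$.
2. We determine the rescaling of the initialization: $\kappa_j(\infty)/\kappa\to(1-b_j)^2$. Momentum can therefore shrink the initialization of a feature, erase it, or enlarge it by any factor.
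3. We show that HB first leaves the kernel regime in the direction opposite to sparsity, and later reverses the signs of the true coefficients (Corollary 3.1). No rescaling of the initialization in Eq. (1) can produce this reversal (Proposition 3.2). For $\delta<1/9$ and true coefficients of equal magnitude, a tuned momentum gives asymptotically exact recovery.

### 1.1 Related Works

**Continuous approximation.** First-order models of HB were developed by Kovachki and Stuart (2021), Ghosh et al. (2023), Lyu et al. (2025), and Cattaneo and Shigida (2025). They are expansions in the step size $\eta$ at fixed $\mu$. In our regime, the product of $\psi=\eta/(1-\mu)^2$ and the sharpness tends to infinity, so we work with the iteration itself.

**Implicit bias of optimizers.** The closest results are those of Lyu et al. (2025) and Papazov et al. (2024). The latter identified the role of $\psi$, gave a trajectory-dependent potential, and proved $\kappa_j(\infty)<\kappa_j(0)$ when no weight reaches zero. They noted that their formula does not allow this comparison in general.

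Without momentum, Nacson et al. (2022) studied the effect of large steps. Even et al. (2023) explained that shrinkage concentrated on the support can harm recovery, an effect that reappears in our first phase. Sanyal et al. (2026) bounded the recovery error through two quantities accumulated along the trajectory. Nishiyama and Imaizumi (2025) studied high-dimensional asymptotics for GF. To our knowledge, no earlier work evaluates the HB limit point in our regime or finds the sign reversal.

Catapults (Lewkowycz et al., 2020; Phunyaphibarn et al., 2023) also end lazy training, but through an instability. Here the sharpness stays below the stability threshold.

**Techniques.** Integrating residual polynomials against the Marchenko–Pastur law is standard for quadratic losses (Pedregosa and Scieur, 2020). Our limiting system is a particle coupled to a continuum of oscillators, in the spirit of Ford et al. (1965). The corrector in Appendix A.3 adapts the approximate-inverse idea behind adiabatic theorems without a spectral gap (Avron and Elgart, 1999).

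### 1.2 Preliminaries

**Notations.** We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\langle k\rangle=1+k$. For a sequence $z_k$, let

$$\Delta z_k=z_{k+1}-z_k,\qquad Dz_k=\Delta z_k-\mu\Delta z_{k-1}.$$

A sequence starts *from rest* if $z_{-1}=z_0$.

**Learning task.** The entries of $X\in\mathbb R^{n\times d}$ are independent copies of a centered sub-Gaussian variable with variance one, and $n/d\to\delta\in(0,1)$. The labels are $y=X\mathbf w^*$. The finite nonempty support $S$ of $\mathbf w^*$ and the coefficients $\mathbf w^*_S$ are fixed. The training loss is $L=\|X\mathbf w-y\|^2/(2n)$, and the test error is $\mathcal R=\|\mathbf w-\mathbf w^*\|^2$.

**Heavy-Ball momentum method.** We run

$$D\mathbf w_{\pm,k}=-\eta\nabla_{\mathbf w_\pm}L(\mathbf w_{+,k},\mathbf w_{-,k}) \tag{2}$$

from rest at $\mathbf w_{\pm,0}=\sqrt\kappa\,\mathbf 1$. The limits of $\mathbf w_k$ and of $\mathbf w_{+,k;j}\mathbf w_{-,k;j}$ are denoted by $\mathbf w(\infty)$ and $\kappa_j(\infty)$.

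## 2 HB Momentum Method at Large Initialization

Introduce

$$p=\frac{\mathbf w_++\mathbf w_-}{2\sqrt\kappa},\quad q=2\sqrt\kappa\,(\mathbf w_+-\mathbf w_-),\quad \sigma=8\kappa\eta,\quad \epsilon=\frac1{16\kappa^2},\quad A=\frac X{\sqrt n}.$$

Then $\mathbf w=p\odot q$ and $\mathbf w_{+;j}\mathbf w_{-;j}=\kappa(p_j^2-\epsilon q_j^2)$. Eq. (2) becomes

$$Dq_k=\sigma\,p_k\odot g_k,\qquad Dp_k=\sigma\epsilon\,q_k\odot g_k,\qquad g_k=A^T\rho_k,\qquad \rho_k=A(\mathbf w^*-\mathbf w_k), \tag{3}$$

with $p_0=\mathbf 1$ and $q_0=0$. Setting $\epsilon=0$ freezes $p$ and gives linear regression, whose limit is the minimum $\ell_2$-norm interpolator.

**Intuition of our approach.** For $\mu$ close to one, the residual oscillates for about $1/(1-\mu)$ steps. A true feature feels this oscillation only at the beginning, because the many frequencies of the design quickly fall out of phase. During that short period, $p_j$ acquires a negative velocity of order $\epsilon$. It then coasts for $1/(1-\mu)$ steps, and nothing stops it at zero. The total displacement is of order one when $1-\mu\asymp\epsilon$.

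**Overview of our approach.** We first let $n\to\infty$, which turns the coordinates outside $S$ into a linear system. We then find two velocities that are conserved up to friction and an explicit source term, and show that only the initial period contributes to the sources. Finally, a dimension-free stability argument transfers the result to the limit point of the finite network. The proofs are in Appendix A.

### 2.1 The Limit Point of HB

Let $\lambda_\pm=(\delta^{-1/2}\pm1)^2$, and let

$$d\nu(\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\lambda}\,d\lambda,\qquad\lambda\in[\lambda_-,\lambda_+],$$

be the Marchenko–Pastur law. For $0<\sigma<4/\lambda_+$, define the frequency $\omega(\lambda)\in(0,\pi)$ by $2-2\cos\omega=\sigma\lambda$, and put

$$\mathsf c_k=\int\cos(k\omega)\,d\nu,\qquad \mathsf s_k=\int2\tan\frac\omega2\,\sin(k\omega)\,d\nu,$$

$$I=\sum_{k\ge1}\mathsf s_k^2,\qquad\chi=\frac2I\sum_{k\ge1}\mathsf c_k\mathsf s_k^2,\qquad\Gamma=1-(1-\delta)(2-\chi).$$

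These constants depend only on $\delta$ and $\sigma$. The function that describes the limit point is

$$\mathcal T(p)=\delta p\left[1+\Gamma\int_p^1\frac{dt}{1-\delta+\delta t^2}\right]. \tag{4}$$

We also need the largest eigenvalue of the limiting kernel when one feature has weight $v\ge0$:

$$\lambda_*(v)=\begin{cases}\lambda_+,&v\le1+\delta^{-1/2},\\[2pt] v+\dfrac{v}{\delta(v-1)},&v>1+\delta^{-1/2}.\end{cases}$$

**Theorem 2.1 (Limit point of HB at large initialization).** *Fix $\sigma\in(0,4/\lambda_+)$ and $\vartheta\in[0,\infty)$. Let $\eta=\sigma/(8\kappa)$, and let $\mu=\mu(\kappa)<1$ satisfy*

$$\mu\to1,\qquad\frac1{16\kappa^2(1-\mu)}\to\vartheta\qquad(\kappa\to\infty).$$

*Put $b_j=\vartheta\delta^2I\,(\mathbf w_j^*)^2$, and assume that*

$$\sigma\lambda_*\big((1-b_j)^2\big)<4\qquad\text{for all }j\in S. \tag{5}$$

*For every $\varepsilon>0$ and every sufficiently large $\kappa$, the following holds with probability tending to one as $n\to\infty$. The iteration (2) converges to an interpolator, and, up to additive errors of at most $\varepsilon$,*

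$$\mathbf w_j(\infty)=\mathcal T(1-b_j)\,\mathbf w_j^*\quad(j\in S),\qquad\frac{\kappa_j(\infty)}\kappa=(1-b_j)^2\quad(1\le j\le d), \tag{6}$$

$$\mathcal R=\frac1{1-\delta}\sum_{j\in S}\big(1-\mathcal T(1-b_j)\big)^2(\mathbf w_j^*)^2,\qquad\|\mathbf w_{S^c}(\infty)\|^2=\delta\,\mathcal R. \tag{7}$$

**Remark 1.** For $\vartheta=0$ we obtain $\mathbf w_j(\infty)=\delta\mathbf w_j^*$ and $\mathcal R=(1-\delta)\|\mathbf w^*\|^2$, the values for the minimum $\ell_2$-norm interpolator. Thus $1-\mu\asymp\kappa^{-2}$ is the scale at which momentum ends the kernel regime in this setting.

**Remark 2.** The sharpness at the limit point is asymptotically $8\kappa\max_j\lambda_*((1-b_j)^2)$. Condition (5) is therefore the usual requirement that $\eta$ times the sharpness be less than $2(1+\mu)$. It holds automatically when all $b_j\le2$.

**Remark 3.** The shrinkage of $\kappa_j$ lasts only until $b_j=1$. Beyond that value, both $\mathbf w_{+;j}$ and $\mathbf w_{-;j}$ change sign, and for $b_j>2$ we have $\kappa_j(\infty)>\kappa$. Every value of $b_j$ is allowed by Eq. (5) if $\sigma$ is small enough.

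### 2.2 The Constants $I$ and $\chi$

Write $\omega_\pm=\omega(\lambda_\pm)$.

**Lemma 2.2.** *We have*

$$I=\frac1{2\pi}\int_{\omega_-}^{\omega_+}(\lambda_+-\lambda)(\lambda-\lambda_-)\,d\omega,\qquad\lambda=\frac{2-2\cos\omega}\sigma,$$

*and $I\sim8\sqrt\sigma\,(5-\delta)/(15\pi\delta)$ as $\sigma\to0$. We always have $|\chi|<2$. If $\sigma\lambda_+\le3$, then $\chi\ge0$. If in addition $\omega_+\le2\omega_-$, then $\chi=0$.*

For small $\sigma$, the control parameter is consequently

$$b_j\approx\frac{\sqrt2\,\delta(5-\delta)}{15\pi}\,\frac{(\mathbf w_j^*)^2}{\kappa^{3/2}}\sqrt\psi,\qquad\psi=\frac\eta{(1-\mu)^2}.$$

The quantity $\psi$ of Papazov et al. (2024) and Lyu et al. (2025) thus enters through its square root, whereas the counter terms of HB Flow contain integer powers of the step size.

As $\sigma\to0$, the ratio $\omega_+/\omega_-$ tends to $(1+\sqrt\delta)/(1-\sqrt\delta)$. Hence $\Gamma=2\delta-1$ exactly when $\delta<1/9$ and $\sigma$ is sufficiently small.

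## 3 Implicit Bias of HB Beyond the Kernel Regime

In this section, the nonzero entries of $\mathbf w^*$ have equal magnitudes and arbitrary signs. All $b_j$ with $j\in S$ then equal one number $b$, which increases with the momentum, and $\mathbf w_S(\infty)\approx\mathcal T(1-b)\mathbf w_S^*$.

**Corollary 3.1 (Four phases).** *In the limit of Theorem 2.1:*

1. ***Denser than the kernel solution.*** *For $0<b<1$, we have $\mathcal T(1-b)<\delta$. Although $\kappa_j(\infty)<\kappa$ on $S$, both the test error and the norm outside the support exceed those of the minimum $\ell_2$-norm interpolator.*
2. ***Erasure.*** *For $b=1$, the network interpolates the data while all its coefficients on $S$ tend to zero.*
3. ***Sign reversal.*** *Suppose that $\sigma\lambda_+\le3$. For every $\delta$ there is $b_0>1$ such that $\mathcal T(1-b)<0$ for $1<b<b_0$. If $\delta\ge1/2$, then $\mathcal T(1-b)\le-\delta(b-1)$ for all $b>1$.*
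4. ***Recovery.*** *If $\delta<1/9$, there is $b^\dagger>1$, depending only on $\delta$, such that for all sufficiently small $\sigma$ the choice $b=b^\dagger$ satisfies Eq. (5) and gives $\mathcal R\to0$.*

Table 1 evaluates Eq. (4) and Eq. (7) in one case.

| $b$ | 0 | 0.5 | 1 | 3 | $b^\dagger\approx5.19$ | 10 |
|---|---|---|---|---|---|---|
| $\mathbf w_j(\infty)/\mathbf w_j^*$ | 0.10 | 0.03 | 0 | 0.29 | 1 | 2.87 |
| $\mathcal R/\Vert\mathbf w^*\Vert^2$ | 0.90 | 1.05 | 1.11 | 0.57 | 0 | 3.9 |

*Table 1: Values of the limiting formulas for $\delta=0.1$ and small $\sigma$.*

**Comparison with the implicit bias of GF.** The first phase shows that a smaller $\kappa(\infty)$ need not give a sparser solution. The third phase lies outside the whole family (1), even if the scale may vary between coordinates and depend on the data.

**Proposition 3.2.** *Let $y\ne0$, and let $\mathbf w$ minimize $\Lambda^{\rm GF}(\cdot\,;\kappa')$ subject to $X\mathbf w=y$, for any $\kappa'\in(0,\infty)^d$. Then $\mathbf w_j\mathbf w_j^*>0$ for at least one $j\in S$.*

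In the third phase, HB has $\mathbf w_j(\infty)\mathbf w_j^*<0$ for every $j\in S$. Any description of this solution by a potential of the form (1) plus a linear term therefore depends on the linear term in an essential way.

## 4 Conclusion

We have computed the solution selected by the discrete HB method for diagonal linear networks at large initialization, at the momentum scale where it first departs from the kernel solution. The rescaling of the initialization is the square $(1-b_j)^2$, and the learned coefficients follow Eq. (4). Momentum does not move the network along the family of GF solutions. Depending on its value, it suppresses, erases, reverses or recovers the true features.

**Limitation and future directions.** The dimension tends to infinity before $\kappa$ does, and we give no rates or simulations for finite sizes. The support is fixed and the features are centered, so the theorem does not cover the uncentered data on which Papazov et al. (2024) observed benefits of momentum. Exact recovery requires equal magnitudes and a momentum tuned to that magnitude. Growing supports and the behavior beyond Eq. (5) remain open.

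# Appendix

- Appendix A proves Theorem 2.1 and Lemma 2.2.
- Appendix B proves the results of Section 3.

## A Proofs for Section 2

### A.1 Facts about the Design

Let $A_j$ be the columns of $A$, and let $K=A_{S^c}A_{S^c}^T$. We use two classical results. The empirical spectral distribution of $K$ converges in probability to $\nu$ (Marchenko and Pastur, 1967), and its extreme eigenvalues converge in probability to $\lambda_\pm$ (Bai and Yin, 1993).

The columns indexed by $S$ are independent of $A_{S^c}$. Hence, for $i,j\in S$ and $f$ continuous near $[\lambda_-,\lambda_+]$,

$$A_i^Tf(K)A_j\to\mathbb 1_{i=j}\int f\,d\nu,\qquad\|A_{S^c}^Tf(K)A_j\|_\infty\to0 \tag{8}$$

in probability. Conditionally on $A_{S^c}$, the first limit follows from Chebyshev's inequality. The second follows from a union bound over sub-Gaussian entries with variance proxy $O(1/n)$.

The Stieltjes transform $m(z)=\int(\lambda-z)^{-1}d\nu$ satisfies the Marchenko–Pastur equation

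$$\frac m{1+m}=\delta(1+zm). \tag{9}$$

On $L^2(\nu)$, define $J(v)f=\lambda f+v\int f\,d\nu$ for $v\ge0$. Eq. (9) has three consequences.

- **(a)** Taking $z=0$ gives $\int\lambda^{-1}d\nu=1/\alpha$, where $\alpha:=1/\delta-1$.
- **(b)** The spectral measure of $J(1)$ at the constant function $1$ is $\delta\lambda\,d\nu$. Indeed, the two sides of Eq. (9) are the Stieltjes transforms of these two measures.
- **(c)** The spectrum of $J(v)$ lies in $[\lambda_-,\lambda_*(v)]$. For $z>\lambda_+$, we have $J(v)<z$ exactly when $v<-1/m(z)$. The function $-1/m$ increases from $1+\delta^{-1/2}$ to infinity on $(\lambda_+,\infty)$, and by Eq. (9) its inverse is $\lambda_*$. This is the transition of Baik et al. (2005).

The argument for (c), combined with Eq. (8) for $f=(z-\lambda)^{-1}$, also shows that for fixed $v_j\ge0$,

$$\lambda_--o_P(1)\ \le\ K+\sum_{j\in S}v_jA_jA_j^T\ \le\ \max_{j\in S}\lambda_*(v_j)+o_P(1). \tag{10}$$

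Define the residual polynomials by $(D+\sigma\lambda)R_k(\lambda)=0$ and $R_{-1}=R_0=1$.

**Lemma A.1 (Dephasing).** *Let $f$ be a polynomial and let $i\in\{0,1\}$. Uniformly in $k\ge0$ and in $\mu\le1$ sufficiently close to one,*

$$\Big|\int R_k\,f\,[(\lambda_+-\lambda)(\lambda-\lambda_-)]^i\,d\nu\Big|\le C\mu^{k/2}\langle k\rangle^{-3/2-i}.$$

*Proof.* With $2\sqrt\mu\cos\omega=1+\mu-\sigma\lambda$, we have

$$R_k=\mu^{k/2}\,\frac{\sin((k+1)\omega)-\sqrt\mu\sin(k\omega)}{\sin\omega}. \tag{11}$$

The variable $\omega$ ranges over an interval $[\omega_1,\omega_2]$ that stays in a compact subset of $(0,\pi)$. Apart from the factor $\mu^{k/2}$, the integral is a combination of Fourier coefficients of functions $[(\omega_2-\omega)(\omega-\omega_1)]^{i+1/2}H(\omega)$, where $H$ has uniformly bounded derivatives.

Integrate by parts $i+1$ times; there are no boundary terms. The resulting amplitude is $O(t^{-1/2})$ and its derivative is $O(t^{-3/2})$, where $t$ is the distance to the endpoints. The region $t\le1/k$ contributes $O(k^{-1/2})$. One more integration by parts gives the same bound on the remaining region. ∎

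### A.2 Proof of Theorem 2.1

**Step I: the high-dimensional limit.** For $a\ne0$, consider scalars $p_k,q_k$ and polynomials $\xi_k(\lambda)$, starting from rest at $(p_0,q_0,\xi_0)=(1,0,0)$, with

$$\begin{gathered}Dq_k=\sigma p_kg_k,\qquad Dp_k=\sigma\epsilon q_kg_k,\qquad D\xi_k=\sigma\rho_k,\\ \rho_k=a-p_kq_k-\lambda\xi_k,\qquad g_k=\int\rho_k\,d\nu.\end{gathered} \tag{12}$$

A superscript $j$ denotes the solution with $a=\mathbf w_j^*$. Fix $\kappa$ and $k$. We claim that, as $n\to\infty$, the iterates of Eq. (3) satisfy, in probability,

$$\begin{gathered}(p_{k;j},q_{k;j})\to(p_k^j,q_k^j)\quad(j\in S),\qquad\|p_{k;S^c}-\mathbf 1\|\to0,\\ \Big\|q_{k;S^c}-A_{S^c}^T\sum_{j\in S}\xi_k^j(K)A_j\Big\|\to0.\end{gathered} \tag{13}$$

This is true for $k=-1,0$. Suppose that it holds up to time $k$. The residual in Eq. (3) then differs from $\sum_j\rho_k^j(K)A_j$ by $o_P(1)$ in norm.

By Eq. (8), $g_{k;j}\to g_k^j$ for $j\in S$. Also, $g_{k;S^c}$ and $q_{k;S^c}$ have bounded Euclidean norms and vanishing maximum norms. Thus $q_{k;S^c}\odot g_{k;S^c}$ and $(p_{k;S^c}-\mathbf 1)\odot g_{k;S^c}$ tend to zero in norm. Substituting into Eq. (3) gives Eq. (13) at time $k+1$.

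**Step II: the limit point of Eq. (12).** The following lemma is the main part of the argument. Its proof is in Appendix A.3.

**Lemma A.2.** *Let $b=\vartheta\delta^2Ia^2$, and suppose that $\sigma\lambda_*((1-b)^2)<4$. For large $\kappa$, the solution of Eq. (12) satisfies $\|\rho_k\|\to0$ and $(p_k,q_k)\to(p_\infty,q_\infty)$. As $\kappa\to\infty$,*

$$p_\infty\to1-b,\qquad q_\infty\to\delta a+a\Gamma\int_{1-b}^1\frac{dt}{\alpha+t^2}.$$

In particular, $p_\infty q_\infty\to a\mathcal T(1-b)$. Moreover, $\xi_k\to(a-p_\infty q_\infty)/\lambda$ in $L^2(\nu)$, so fact (a) gives

$$\int\lambda\xi_k^2\,d\nu\to\frac{(a-p_\infty q_\infty)^2}\alpha. \tag{14}$$

**Step III: exchanging $n\to\infty$ and $k\to\infty$.** Fix a large $\kappa$. In this step, constants may depend on $\kappa$, but not on $n$ or on the parameters $\zeta,k_0$ below. The product rule

$$D(pq)_k=p_kDq_k+q_kDp_k+Q_k,\qquad Q_k=\Delta p_k\Delta q_k+\mu\Delta p_{k-1}\Delta q_{k-1}, \tag{15}$$

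applied coordinatewise to Eq. (3), gives

$$(D+\sigma J_k)\rho_k=-AQ_k,\qquad J_k=A\operatorname{diag}(p_k^2+\epsilon q_k^2)A^T.$$

Let $V_k=\|\Delta p_k\|+\|\Delta q_k\|$, and let $\zeta>0$ be small. By Steps I and II, Eq. (5) and Eq. (10), every sufficiently large fixed $k_0$ has the following properties with probability tending to one:

- $\|\rho_{k_0-1}\|+\|\rho_{k_0}\|+V_{k_0-1}\le\zeta$;
- $\|A\|+\|p_{k_0}\|_\infty+\|q_{k_0}\|_\infty\le C$;
- the spectrum of $\sigma J_{k_0}$ lies in a fixed compact subset of $(0,2(1+\mu))$.

The last property makes the recursion $D+\sigma J_{k_0}$ exponentially stable, uniformly in $n$.

Put $\Sigma_k=\sum_{l=k_0}^k\|\rho_l\|$, and suppose that $\Sigma_k\le\sqrt\zeta$. Eq. (3) gives $\sum_{l=k_0}^kV_l\le C\sqrt\zeta$, since by induction $p_l$ and $q_l$ stay bounded in the maximum norm. It follows that $\|J_l-J_{k_0}\|\le C\sqrt\zeta$ for $k_0\le l\le k$, and that

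$$\sum_{l=k_0}^k\|(D+\sigma J_{k_0})\rho_l\|\le C\zeta.$$

Exponential stability now yields $\Sigma_{k+1}\le C\zeta\le\sqrt\zeta$. By induction, the iteration converges to an interpolator, and $(p,q)$ moves by at most $C\sqrt\zeta$ after time $k_0$.

Since $\zeta$ is arbitrary, Eq. (13) and Lemma A.2 give Eq. (6). Eq. (8), Eq. (13) and Eq. (14) give

$$\|\mathbf w_{S^c}(\infty)\|^2=\alpha^{-1}\|\mathbf w_S(\infty)-\mathbf w_S^*\|^2+o_P(1).$$

As $1+\alpha^{-1}=1/(1-\delta)$, this proves Eq. (7). ∎

### A.3 Proof for Lemma A.2

Write $\tau=1-\mu$, so that $\tau\to0$ and $\epsilon/\tau\to\vartheta$. We repeatedly use $\tau\sum_{k\ge0}\mu^{k/2}\le2$.

#### A.3.1 Exact identities

Define

$$\theta_k=\int\xi_k\,d\nu,\qquad r_k=\alpha\int\frac{\rho_k}\lambda\,d\nu,\qquad M_k=\Delta q_k-p_k\Delta\theta_k+\theta_k\Delta p_k.$$

We have $D\theta_k=\sigma g_k$. The value of $M_k$ is unchanged if its factors $p_k,\theta_k$ are replaced by $p_{k+1},\theta_{k+1}$. Therefore

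$$\Delta p_k-\mu\Delta p_{k-1}=\epsilon q_kD\theta_k,\qquad M_k-\mu M_{k-1}=\epsilon q_k\theta_kD\theta_k. \tag{16}$$

These are the two velocities mentioned in the overview. Fact (a) gives

$$\alpha\theta_k=a-p_kq_k-r_k. \tag{17}$$

Substituting this into the definition of $M_k$, we get

$$(\alpha+p_kp_{k+1})\Delta q_k=\alpha M_k-a\Delta p_k+r_k\Delta p_k-p_k\Delta r_k. \tag{18}$$

Finally, Eq. (15) gives $(D+\sigma J(v_k))\rho_k=-Q_k$, where $v_k=p_k^2+\epsilon q_k^2$ and scalars are identified with constant functions.

A bar denotes the solution with $\epsilon=0$ and the same $\mu$. For that solution, $\bar p_k=1$ and $\bar\rho_k=aR_k(J(1))1$. By fact (b) and Eq. (17),

$$\bar g_k=\delta a\int\lambda R_k\,d\nu,\qquad\bar q_k=\bar\theta_k=\delta a\Big(1-\int R_k\,d\nu\Big),\qquad\bar r_k=a\int R_k\,d\nu. \tag{19}$$

The difference $e_k=\rho_k-\bar\rho_k$ satisfies $e_{-1}=e_0=0$ and

$$(D+\sigma J(v_k))e_k=-\sigma(v_k-1)\bar g_k-Q_k. \tag{20}$$

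#### A.3.2 A priori bounds

Choose $\iota>0$ such that $\sigma\lambda_*(t^2+\iota)<4$ for all $t\in\mathcal P=[1-b-\iota,1+\iota]$. For a horizon $N$ and a constant $B$ to be chosen, consider the conditions

$$\begin{aligned}&p_k\in\mathcal P,\quad|q_k|\le B,\quad\|e_k\|\le\mu^{k/2}&&(k\le N),\\&|\Delta p_k|+|M_k|\le B\tau\mu^{k/2}&&(k<N).\end{aligned}\tag{H}$$

We will show that, for small $\tau$, (H) implies its own strict version.

Below, $C$ may depend on $B$, while $C_0$ does not. The symbol $o(\cdot)$ refers to $\tau\to0$ at fixed $B$. All estimates are uniform in $N$ and $k$. They also remain uniform if $\epsilon$ is replaced by any smaller nonnegative value.

Assume (H), and let $E_k=\max_{l\le k}\mu^{-l/2}\|e_l\|$. Lemma A.1 and Eq. (19) give

$$|r_k|\le C\mu^{k/2}\big(\langle k\rangle^{-3/2}+E_k\big).$$

For small $\tau$, we have $\alpha+p_kp_{k+1}\ge\alpha/2$. Eq. (17) and Eq. (18) then show that $|\theta_k|\le C$ and

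$$|\Delta q_k|+|\Delta\theta_k|\le C\mu^{k/2}\big(\tau+\langle k\rangle^{-3/2}+E_{k+1}\big)\qquad(k<N). \tag{21}$$

Since $\epsilon\le C_0\tau$, it follows that

$$|\Delta v_k|\le C\tau\mu^{k/2},\qquad|v_k-1|\le C\min(1,\tau k). \tag{22}$$

#### A.3.3 The residual error is $o(\sqrt\tau)$

We first prove a stability estimate. If $(D+\sigma J(v_k))u_k=F_k$ and $u_{-1}=u_0=0$, then

$$\mu^{-k/2}\|u_k\|\le C\sum_{l<k}\mu^{-l/2}\|F_l\|\qquad(k\le N). \tag{23}$$

Put $z_k=\mu^{-k/2}u_k$ and $T_k=(1+\mu-\sigma J(v_k))/\sqrt\mu$. Then

$$z_{k+1}=T_kz_k-z_{k-1}+\mu^{-(k+1)/2}F_k.$$

By fact (c) and the choice of $\mathcal P$, $\|T_k\|$ is bounded by a constant smaller than $2$. Hence $(\|z\|^2+\|z'\|^2-\langle T_kz,z'\rangle)^{1/2}$ is a norm on pairs, uniformly equivalent to the usual one. The map $(z,z')\mapsto(T_kz-z',z)$ preserves this norm. Replacing $T_k$ by $T_{k+1}$ changes it by a factor of at most $1+C|\Delta v_k|$. The product of these factors is bounded by Eq. (22), which proves Eq. (23).

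Applied directly to Eq. (20), this estimate gives only $E_N=O(\sqrt\tau)$. That is not enough, because squared errors will be summed over $1/\tau$ steps. We therefore remove the slowly decaying part of $\bar g_k$, which comes from the two edges of the spectrum.

Split $\bar g_k=f_k^++f_k^-$, where

$$f_k^\pm=\delta a\int\lambda R_k\,\frac{\lambda-\lambda_\mp}{\lambda_\pm-\lambda_\mp}\,d\nu.$$

Since $(D+\sigma\lambda_\pm)R_k=\sigma(\lambda_\pm-\lambda)R_k$, Lemma A.1 gives

$$|f_k^\pm|\le C\mu^{k/2}\langle k\rangle^{-3/2},\qquad|(D+\sigma\lambda_\pm)f_k^\pm|\le C\mu^{k/2}\langle k\rangle^{-5/2}. \tag{24}$$

For every $\zeta>0$, there are $\phi_\pm\in L^2(\nu)$ with

$$\int\phi_\pm\,d\nu=0,\qquad\|(\lambda-\lambda_\pm)\phi_\pm-1\|\le\zeta. \tag{25}$$

To construct them, let $U=\{|\lambda-\lambda_\pm|\le t\}$, so that $\nu(U)\asymp t^{3/2}$, and take

$$\phi_\pm=\frac{\mathbb 1_{U^c}}{\lambda-\lambda_\pm}-\frac{\mathbb 1_U}{\nu(U)}\int_{U^c}\frac{d\nu}{\lambda-\lambda_\pm}.$$

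The last integral stays bounded as $t\to0$. The norm in Eq. (25) is therefore $O(\nu(U)^{1/2}+t\,\nu(U)^{-1/2})=O(t^{1/4})$.

Define the corrector $Y_k=(v_k-1)\sum_\pm f_k^\pm\phi_\pm$. It vanishes at $k=-1,0$, and $\mu^{-k/2}\|Y_k\|\le C_\zeta\tau$. Because $\phi_\pm$ has mean zero, $J(v)\phi_\pm=\lambda\phi_\pm$ for every $v$. Thus

$$\begin{aligned}(D+\sigma J(v_k))Y_k={}&\sum_\pm\Big[(v_k-1)(D+\sigma\lambda_\pm)f_k^\pm+\Delta v_kf_{k+1}^\pm-\mu\Delta v_{k-1}f_{k-1}^\pm\Big]\phi_\pm\\&+\sigma(v_k-1)\sum_\pm f_k^\pm(\lambda-\lambda_\pm)\phi_\pm.\end{aligned}$$

By Eq. (22) and Eq. (24), the square bracket is $O(\tau\mu^{k/2}\langle k\rangle^{-3/2})$. The second line cancels the first forcing term of Eq. (20), up to the error in Eq. (25). Bounding $Q_k$ by (H) and Eq. (21), we find that $F_k=(D+\sigma J(v_k))(e_k+Y_k)$ satisfies

$$\mu^{-k/2}\|F_k\|\le C\zeta\min(1,\tau k)\langle k\rangle^{-3/2}+C_\zeta\tau\langle k\rangle^{-3/2}+C\tau\mu^{k/2}(\tau+E_{k+1}),$$

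with $C$ independent of $\zeta$. Since $\sum_k\min(1,\tau k)\langle k\rangle^{-3/2}=O(\sqrt\tau)$, Eq. (23) gives

$$E_k\le C\zeta\sqrt\tau+C_\zeta\tau+C\tau\sum_{l<k}\mu^{l/2}E_{l+1}.$$

Absorb the term $l=k-1$ into the left side and apply the discrete Gronwall inequality. The result is $E_N\le C\zeta\sqrt\tau+C_\zeta\tau$. As $\zeta$ is arbitrary,

$$E_N=o(\sqrt\tau). \tag{26}$$

#### A.3.4 The two velocities

If $Z_k-\mu Z_{k-1}=h_kD\theta_k$ and $Z_{-1}=0$, summation by parts gives

$$Z_k=h_k\Delta\theta_k-\mu^k\sum_{l<k}\mu^{-l}\Delta h_l\Delta\theta_l. \tag{27}$$

By Eq. (16), $\Delta p_k=\epsilon Z_k$ for $h=q$, and $M_k=\epsilon Z_k$ for $h=q\theta$. In both cases $|h_k|\le C$, and Eq. (21) and Eq. (26) give

$$|\Delta h_k|+|\Delta\theta_k|\le\mu^{k/2}\big(C\langle k\rangle^{-3/2}+o(\sqrt\tau)\big). \tag{28}$$

Let $\hat q_k$ be the value of $\bar q_k$ at $\mu=1$, and let $\hat h=\hat q$ or $\hat h=\hat q^2$, respectively. For each fixed $k$, continuity of Eq. (12) in $(\mu,\epsilon)$ gives $\theta_k\to\hat q_k$ and $h_k\to\hat h_k$. Use this convergence for finitely many indices and Eq. (28) for the others. We obtain, uniformly in $k<N$,

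$$\mu^{-k/2}h_k\Delta\theta_k=\hat h_k\Delta\hat q_k+o(1),\qquad\sum_{l<k}\mu^{-l}\Delta h_l\Delta\theta_l=\sum_{l<k}\Delta\hat h_l\Delta\hat q_l+o(1+\tau k).$$

At $\mu=1$, Eq. (11) reads $R_k=\cos((k+\frac12)\omega)/\cos(\omega/2)$. Hence

$$\Delta\hat q_k=\delta a\,\mathsf s_{k+1},\qquad\hat q_k+\hat q_{k+1}=2\delta a(1-\mathsf c_{k+1}).$$

The full series $\sum_l\Delta\hat h_l\Delta\hat q_l$ therefore equals $I_1=\delta^2a^2I$ in the first case, and $\delta a(2-\chi)I_1$ in the second. By Lemma A.1, its tail from $k$ is at most $C_0\langle k\rangle^{-2}$, and $|\hat h_k\Delta\hat q_k|\le C_0\langle k\rangle^{-3/2}$. Since $\mu^{k/2}(1+\tau k)$ is bounded, Eq. (27) yields

$$\big|\Delta p_k+\epsilon I_1\mu^k\big|+\big|M_k+\epsilon\delta a(2-\chi)I_1\mu^k\big|\le\tau\mu^{k/2}\big(C_0\langle k\rangle^{-3/2}+o(1)\big). \tag{29}$$

#### A.3.5 The limit point

The right side of Eq. (29) has sum $o(1)$ over $k$. Consequently,

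$$p_k=1-\frac\epsilon\tau I_1(1-\mu^k)+o(1). \tag{30}$$

Because $\alpha\delta=1-\delta$, Eq. (29) also shows that $\alpha M_k-a\Delta p_k=-a\Gamma\Delta p_k$, up to errors whose absolute values have sum $o(1)$.

Divide Eq. (18) by $\alpha+p_kp_{k+1}$ and sum over time. There are three contributions.

- The terms $-a\Gamma\Delta p_l/(\alpha+p_lp_{l+1})$ form a Riemann sum along a path of bounded variation and mesh $O(\tau)$.
- The terms containing $r_l\Delta p_l$ have sum $o(1)$, by (H), Eq. (26) and the bound on $r_l$.
- For the last term, put $\pi_l=p_l/(\alpha+p_lp_{l+1})$. Summation by parts and the same bounds give $-\sum_{l<k}\pi_l\Delta r_l=\pi_0r_0-\pi_{k-1}r_k+o(1)$. Here $r_0=a$ and $\pi_0=\delta+o(1)$.

Together, they give

$$q_k=\delta a+a\Gamma\int_{p_k}^1\frac{dt}{\alpha+t^2}-\frac{p_k\bar r_k}{\alpha+p_k^2}+o(1). \tag{31}$$

Eq. (29) and Eq. (31) show that $|\Delta p_k|+|M_k|\le(C_0+o(1))\tau\mu^{k/2}$ and $|q_k|\le C_0+o(1)$. Choose $B>C_0$ large enough that also $|\bar q_k|\le B$ for all $k$. By Eq. (26) and Eq. (30), for small $\tau$ every condition in (H) then holds strictly.

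Now fix such a $\tau$ and any $N$, and let the parameter $\epsilon$ vary from $0$ to its actual value. The set of values for which (H) holds is closed and contains $0$. It is also open, by the strict improvement just proved. Thus (H) holds for the actual value, for every $N$.

It follows that $\|\rho_k\|$, $|\Delta p_k|$ and $|\Delta q_k|$ decay geometrically. Letting $k\to\infty$ in Eq. (30) and Eq. (31) proves the lemma. ∎

### A.4 Proof for Lemma 2.2

Let $F$ be the density of $\omega$ under $\nu$, and let $t(\omega)=2\tan(\omega/2)$. Since $t(\omega)\,d\lambda/d\omega=2\lambda$,

$$t(\omega)F(\omega)=\frac1\pi\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}.$$

Parseval's identity gives $I=\frac\pi2\int_0^\pi(tF)^2d\omega$, which is the stated formula. As $\sigma\to0$, the substitution $z=\sqrt\lambda$ gives

$$I\sim\frac{\sqrt\sigma}{2\pi}\int_{\sqrt{\lambda_-}}^{\sqrt{\lambda_+}}(\lambda_+-z^2)(z^2-\lambda_-)\,dz=\frac{8\sqrt\sigma\,(5-\delta)}{15\pi\delta}.$$

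The bound $|\chi|<2$ follows from $|\mathsf c_k|<1$ for $k\ge1$.

Extend $F$ evenly and $t$ oddly to $(-\pi,\pi)$. Fourier inversion for the continuous periodic convolution $F*(tF)*(tF)$, followed by symmetrization, gives

$$I\chi=\sum_{k\in\mathbb Z}\mathsf c_k\mathsf s_k^2=-\frac\pi{12}\iint F(\omega_1)F(\omega_2)F(\omega_3)\,(t_1t_2+t_2t_3+t_3t_1)\,d\omega_1d\omega_2.$$

Here $t_i=t(\omega_i)$ and $\omega_1+\omega_2+\omega_3\equiv0\pmod{2\pi}$.

If $\sigma\lambda_+\le3$, then $\omega_+\le2\pi/3$, so only triples with sum zero contribute. Up to order and a common sign, such a triple is $(\omega,\omega',-\omega-\omega')$ with $\omega,\omega'>0$. The last factor is then

$$t(\omega)t(\omega')-\big(t(\omega)+t(\omega')\big)t(\omega+\omega')<0,$$

because $t$ is increasing. Hence $\chi\ge0$. If also $\omega_+\le2\omega_-$, these triples form a null set, and $\chi=0$. ∎

## B Proofs for Section 3

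### B.1 Proof of Corollary 3.1

Write $\mathcal T(p)=\delta p\,G(p)$, where $G$ is the bracket in Eq. (4), and let $p=1-b$.

1. Lemma 2.2 gives $\Gamma<1$. Since $1-\delta+\delta t^2\ge t^2$ on $[0,1]$, for $0<p<1$ we have $G(p)<1+\int_p^1t^{-2}dt=1/p$. Thus $\mathcal T(p)<\delta$, and the other claims follow from Eq. (6) and Eq. (7).

2. This is the identity $\mathcal T(0)=0$.

3. Here $\chi\ge0$, so $\Gamma\ge2\delta-1$. If $\Gamma\ge0$, then $G(p)\ge1$ for $p\le0$, which covers the case $\delta\ge1/2$. If $\Gamma<0$, then $G(0)\ge1-(1-2\delta)/(1-\delta)>0$. In both cases, $\mathcal T(p)<0$ for negative $p$ close to zero.

4. For small $\sigma$, we have $\Gamma=2\delta-1<-7/9$, so $\mathcal T$ does not depend on $\sigma$. Moreover,
$$\int_{-\infty}^0\frac{dt}{1-\delta+\delta t^2}=\frac\pi{2\sqrt{\delta(1-\delta)}}\ge\pi.$$
Hence $G(-\infty)<0$, and $\mathcal T(p)\to+\infty$ as $p\to-\infty$. Since $\mathcal T(0)=0$, there is $p^\dagger<0$ with $\mathcal T(p^\dagger)=1$. Take $b^\dagger=1-p^\dagger$. Eq. (5) holds for small $\sigma$, and Eq. (7) gives $\mathcal R\to0$. ∎

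### B.2 Proof of Proposition 3.2

At the minimizer, $z=\nabla\Lambda^{\rm GF}(\mathbf w;\kappa')$ lies in the row space of $X$. Since $X\mathbf w=X\mathbf w^*$, we have $z\cdot\mathbf w^*=z\cdot\mathbf w$. Each $z_j=\frac14\operatorname{arcsinh}(\mathbf w_j/(2\kappa_j'))$ has the sign of $\mathbf w_j$, and $\mathbf w\ne0$, so $z\cdot\mathbf w>0$. Therefore $z_j\mathbf w_j^*>0$, and hence $\mathbf w_j\mathbf w_j^*>0$, for some $j\in S$. ∎
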